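# The Minimax Observation Time for Structure Learning in Continuous Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous time Bayesian network (CTBN) is a Markov jump process in which the intensities of each node depend on its parents in a directed graph. We study the recovery of this graph from one complete trajectory when the intensities are log-linear. For this model Shpak (2022) proved consistency of the thresholded LASSO, under conditions that require an observation time exponential in the number of nodes. We determine the optimal observation time, up to constants that depend only on the range of the intensities. Suppose there are $d$ nodes, each has at most $k$ parents, and the nonzero coefficients have size at least $b$. Then time of order

$$b^{-2}\,\log^2\big(1+\min(k,1/b)\big)\,\log(d/\varepsilon)$$

is necessary and sufficient for recovery with probability $1-\varepsilon$. We also find the minimax entrywise estimation error for every $k$, including dense graphs. The upper bounds are attained by a one-step correction of the LASSO and need no stationarity, mixing or invertibility condition. The lower bounds rest on a network in which a linear combination of $k$ nodes imitates one further node with mean squared error $O(1/\log^2k)$.

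**Keywords and phrases:** continuous time Bayesian networks, structure learning, LASSO penalty, one-step correction, Markov jump process, minimax rate.

# 1 Introduction

## 1.1 Motivation

CTBNs were introduced by Nodelman et al. (2002) to describe systems whose components change state at irregular times, such as interacting genes or coexisting diseases. The graph says which components act on which, and it is usually unknown. Such systems are often large and can be watched only once. It is therefore important to know how long the observation has to last.

The main consistency theorem of Shpak (2022, Theorem 5.5) bounds the entrywise error of the $\ell_1$-penalized maximum likelihood estimator in a binary log-linear CTBN; see also Shpak et al. (2020) and Cąkała et al. (2024). That theorem involves the total number of edges, a spectral gap, a cone invertibility factor and the stationary probabilities of whole configurations. The last of these are exponentially small in $d$. We show that all these quantities can be removed, and we identify the factor that has to replace them.

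## 1.2 Learning graphical models from trajectories

Bresler et al. (2018) showed that a bounded degree Ising model can be learned from Glauber dynamics in time logarithmic in $d$. Gaitonde and Mossel (2024) replaced the degree bound by a bound on the $\ell_1$-norm of the interactions at each node. Both works assume that unsuccessful update attempts are recorded. A CTBN trajectory contains no such information.

The closest result for jumps alone is due to Gaitonde et al. (2025). For a class of reversible Ising dynamics of degree $k$, they recover the graph in time $\mathrm{poly}(k,1/b)\log d$. Their bound for the parameters carries a factor $2^k$, and they ask about guarantees without dependence on the degree. Their class and ours are not nested: we assume log-linear intensities, but not reversibility.

For Gaussian Glauber dynamics, bounds without mixing were given by Shen et al. (2026) and by Tirukkonda and Dasarathy (2026). The latter need about $k^2/b^2$ updates per node, up to logarithms. For weakly coupled Hawkes networks with fixed $k$, Linkerhägner et al. (2026) proved that $\log d$ is the correct order, and left the optimal dependence on the other parameters open. We are not aware of an earlier result that exhibits the factor $\log^2k$.

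## 1.3 Overview of the paper and its contributions

Section 2 defines the model and the estimator. Section 3 states the results and Section 4 proves them. Section 5 treats nodes with more than two states, and Section 6 concludes. The contributions are the following:

- an estimator, which does not use $k$, with entrywise error of order $r\log(1+\min(k,1/r))$, where $r=\sqrt{\log(d/\varepsilon)/T}$ and $T$ is the observation time;
- exact recovery of the graph by thresholding, for every initial distribution;
- lower bounds for both tasks, which match the upper bounds simultaneously in $d$, $k$, $b$, $T$ and $\varepsilon$.

Several of the tools are borrowed. One-step corrections of the LASSO go back to Zhang and Zhang (2014) and van de Geer et al. (2014). Products of residuals were used for counting processes by Christgau et al. (2023). Analyticity in time of local observables is classical (Robinson, 1968), and it is combined with polynomial extrapolation in the learning of quantum generators (Stilck França et al., 2022; Arad et al., 2026). The observation that branching produces high frequencies, which guides our lower bound, appears for quantum systems in Bouch (2015). We also use the selection rule of Lepski (1990) and Maurey's sampling argument (Pisier, 1981).

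# 2 Notation and preliminaries

## 2.1 The model

Let $\mathcal V=\{1,\dots,d\}$ with $d\ge2$, and let $\mathcal X=\{-1,1\}^d$. We write $x^u$ for the configuration $x$ with coordinate $u$ reversed. A *transition type* is a pair $j=(w,a)\in\mathcal V\times\{-1,1\}$, meaning that node $w$ leaves state $a$. Put

$$I_j(x)=\mathbb I(x_w=a),\qquad Z_w(x)=\big(1,(x_u)_{u\ne w}\big).$$

The process $X$ makes a transition of type $j$, from $x$ to $x^w$, with intensity

$$Q_j(x)=I_j(x)\exp\big(\beta_j^\top Z_w(x)\big).\tag{1}$$

The coordinates of $\beta_j$ are the intercept $\beta_j(0)$ and the coefficients $\beta_j(u)$, $u\neq w$. The edge $u\to w$ is present if $\beta_{(w,a)}(u)\ne0$ for some $a$. Cycles are allowed. We observe $X$ on $[0,T]$, and the law $\nu$ of $X(0)$ is arbitrary.

The norm $\|\beta_j\|_1$ includes the intercept. In contrast, $\|\beta\|_\infty=\max_{j,u}|\beta_j(u)|$, the support $S$ and the smallest nonzero modulus $\beta_{\min}$ refer only to the coefficients. We set $\beta_{\min}=\infty$ if $S$ is empty.

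Fix $L\ge2$. For $1\le k\le d-1$, let $\mathcal B(d,k,L)$ be the set of parameters for which every node has at most $k$ parents and $\|\beta_j\|_1\le L$ for all $j$.

**Remark 2.1.** Since $\max_x|\beta_j^\top Z_w(x)|=\|\beta_j\|_1$, the last condition says exactly that all jump intensities lie in $[e^{-L},e^L]$. The choice $k=d-1$ imposes no sparsity. Model (1) is the model of Shpak (2022, Chapter 5), where the states are coded as $0,1$. That coding doubles the coefficients and shifts the intercepts.

Let $N_j$ count the transitions of type $j$, and let

$$M_j(t)=N_j(t)-\int_0^tQ_j(X(s))\,ds$$

be the associated martingale. Inside integrals, a function $f$ on $\mathcal X$ stands for $f(X(t-))$. Integrals without limits in Sections 2 and 4.1 are over $[0,T]$. We put $\|f\|_T^2=T^{-1}\int f^2dt$. Throughout,

$$\varepsilon\in(0,1/4],\qquad r=\sqrt{\frac{\log(d/\varepsilon)}{T}}.$$

With $P_l$ the Legendre polynomials, define $\kappa_n(z)=\sum_{l=0}^{n-1}(2l+1)P_l(1-2z)$. By orthogonality, for every polynomial $p$ of degree less than $n$,

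$$\int_0^1\kappa_n(z)p(z)\,dz=p(0),\qquad \int_0^1\kappa_n^2(z)\,dz=\kappa_n(0)=\max_{[0,1]}|\kappa_n|=n^2.\tag{2}$$

Let $\tau=e^{-3L}/32$ and $K_n(t)=\tau^{-1}\kappa_n(t/\tau)\,\mathbb I(0<t\le\tau)$. Then

$$\|K_n\|_{L^1}\le n,\qquad \|K_n\|_{L^2}^2=\|K_n\|_{L^\infty}=n^2/\tau.\tag{3}$$

## 2.2 The estimator

The estimator uses two constants $A_1,A_2$ that depend only on $L$.

**Step 1 (LASSO).** For $j=(w,a)$ let

$$\ell_j(\theta)=\frac1T\int I_je^{\theta^\top Z_w}dt-\frac1T\int\theta^\top Z_w\,dN_j$$

be the normalized negative log-likelihood. With $\lambda=A_1r$, compute

$$\hat\beta_j\in\operatorname*{argmin}_{\|\theta\|_1\le L}\Big\{\ell_j(\theta)+\lambda\sum_{u\ne w}|\theta(u)|\Big\},\qquad \hat Q_j=I_je^{\hat\beta_j^\top Z_w}.$$

**Step 2 (correction).** Put $t_l=2\tau l$ and $m=\lfloor T/(2\tau)\rfloor$. We call the intervals $(t_l,t_{l+1}]$, $0\le l<m$, *blocks*. Fix a node $u$ and write $i=(u,-1)$ for its upward transition. Let $\sigma_l$ be the minimum of $t_l+\tau$ and the first jump time of $N_i$ after $t_l$. Define

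$$H_u(t)=\sum_{l=0}^{m-1}\mathbb I(t_l<t\le\sigma_l),\qquad \hat Y_u(t)=\int K_n(t-s)H_u(s)\big[dN_i(s)-\hat Q_i\,ds\big].$$

For $j=(w,a)$ with $w\ne u$, set

$$J_{j,u}=\frac1T\int H_uI_j\,dN_i,\qquad U_{j,u}=\frac1T\int\hat Y_u(t)\big[e^{-\hat\beta_j^\top Z_w}dN_j(t)-I_j\,dt\big],$$

and

$$\tilde\beta^{(n)}_j(u)=\hat\beta_j(u)+\frac12\log\max\Big(1+\frac{U_{j,u}}{J_{j,u}},\,e^{-4L}\Big).\tag{4}$$

If $J_{j,u}=0$, no correction is made.

**Step 3 (choice of $n$).** Let $\bar n=\lceil\log_2\min(d^4,1/r)\rceil$. Let $\hat n$ be the smallest $n\in\{1,\dots,\bar n\}$ such that

$$\|\tilde\beta^{(n)}-\tilde\beta^{(n')}\|_\infty\le2A_2n'r\quad\text{for all } n\le n'\le\bar n.$$

The final estimator is $\tilde\beta=\tilde\beta^{(\hat n)}$.

The idea of Step 2 is that a jump of $u$ changes the intensity of $w$ immediately only through the edge $u\to w$. Effects passing through other nodes build up gradually. The kernel $K_n$ extrapolates the response of the residual to lag zero, where only the direct effect is present.

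Step 1 consists of $2d$ convex problems. Step 2 requires only finite sums and integrals of piecewise polynomials.

# 3 Main results

We first state the bound on the estimation error and its consequence for the graph.

**Theorem 3.1.** *There are constants $A_1,A_2,C_0,C_1$, depending only on $L$, with the following property. If $T\ge C_0\log(d/\varepsilon)$, then for every $k$, every $\beta\in\mathcal B(d,k,L)$ and every $\nu$, with probability at least $1-\varepsilon$,*

$$\|\tilde\beta-\beta\|_\infty\le C_1\,r\,\log\big(1+\min(k,1/r)\big).$$

**Corollary 3.2.** *There is a constant $C_2$, depending only on $L$, with the following property. Let $0<b\le1$, let $\beta\in\mathcal B(d,k,L)$ satisfy $\beta_{\min}\ge b$, and suppose that*

$$T\ge C_2\,b^{-2}\log^2\big(1+\min(k,1/b)\big)\log(d/\varepsilon).$$

*Then $\hat S=\{(j,u):|\tilde\beta_j(u)|>b/2\}$ equals $S$ with probability at least $1-\varepsilon$.*

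Neither statement can be improved by more than a constant factor.

**Theorem 3.3.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $L\ge2$, $1\le k\le d-1$ and $\varepsilon\in(0,1/4]$.*

*(a) Let $0<b\le1/18$. Suppose a procedure returns the true graph with probability at least $1-\varepsilon$, for every $\nu$ and every $\beta\in\mathcal B(d,k,L)$ with $\beta_{\min}\ge b$. Then*

$$T\ge c_1\,b^{-2}\log^2\big(1+\min(k,1/b)\big)\log(d/\varepsilon).$$

*(b) Let $r\le1$. For every estimator $\check\beta$ there are $\nu$ and $\beta\in\mathcal B(d,k,L)$ such that*

$$\mathbb P\Big(\|\check\beta-\beta\|_\infty\ge c_2\,r\log\big(1+\min(k,1/r)\big)\Big)>\varepsilon.$$

Let us compare these results with Theorem 5.5 of Shpak (2022). For a fixed cone parameter, its error bound is at best of order $\sqrt{\Delta/T}\,\log(d/\varepsilon)/(\zeta_0F)$, and it requires

$$T\gtrsim\frac{1}{\rho_1\zeta_0^2}\qquad\text{and}\qquad T\gtrsim\frac{\Delta|S|^2\log^2(d/\varepsilon)}{\zeta_0^2F^2}.$$

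Here $\Delta$ is the largest intensity, $F$ is a cone invertibility factor and $\rho_1\le2de^L$ is a spectral gap. The number $\zeta_0$ is at most the stationary probability $\pi_0$ of the configuration $(-1,\dots,-1)$.

Let $\pi_l$ be the stationary probability that exactly $l$ nodes are in state $1$. Balancing the flow between adjacent levels gives $(d-l)e^{-L}\pi_l\le(l+1)e^L\pi_{l+1}$. Hence $\pi_l\ge\binom dle^{-2Ll}\pi_0$, and so $\pi_0\le(1+e^{-2L})^{-d}$. For fixed $L$, the earlier theorem therefore requires a time exponential in $d$ for *every* network of the class. Theorem 3.1 applies as soon as $T$ is of order $\log(d/\varepsilon)$, whatever the number of edges.

One might expect the parametric rate $r$ to hold uniformly in $k$. Theorem 3.3 shows that it does not. The reason is the following fact.

**Proposition 3.4.** *There is an absolute constant $C_*>1$ such that for every $n\ge1$ there is an acyclic network of the form (1) with the following properties. It has at most $C_*^n$ nodes, its intensities lie in $[e^{-2},e^2]$, and $\beta_{\min}\ge1/18$. Moreover, for some node $o$ and some numbers $c_v\in[-1,1]$, its stationary law $\pi$ satisfies*

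$$\mathbb E_\pi\Big(x_o-\sum_{v\ne o}c_vx_v\Big)^2\le\frac{10}{n^2}.\tag{5}$$

This cannot happen in a reversible network. There, detailed balance gives $\pi(x^o)/\pi(x)\in[e^{-2L},e^{2L}]$, so the conditional variance of $x_o$ given the other nodes is at least $e^{-2L}$.

# 4 Proofs of the main results

## 4.1 The upper bounds

In this subsection $C$ and $c$ are positive constants that depend only on $L$ and may change from line to line. We assume $r\le r_0$, where $r_0\le1/2$ is small enough in terms of $L$. This determines $C_0=r_0^{-2}$.

Expand a function on $\mathcal X$ as $f=\sum_{A\subseteq\mathcal V}f_A\chi_A$, where $\chi_A(x)=\prod_{v\in A}x_v$. Define

$$\|f\|_{(z)}=\sum_A|f_A|e^{z|A|}\quad(0\le z\le1),\qquad \|f\|_*=\|f\|_{(1)}.$$

These norms dominate the supremum norm. They are submultiplicative, because $\chi_A\chi_B=\chi_{A\triangle B}$. In particular,

$$\|I_j\|_*\le2,\qquad \|e^{\theta^\top Z_w}-1\|_*\le e^{e\|\theta\|_1}-1.\tag{6}$$

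Put $D_uf(x)=f(x^u)-f(x)$ and $q_v=Q_{(v,-1)}+Q_{(v,1)}$. The generator of $X$ is $\mathcal Lf=\sum_vq_vD_vf$, and

$$\mathcal L\chi_A=-2\sum_{v\in A}q_v\chi_A.\tag{7}$$

**Lemma 4.1.** *Let $\mathcal A_nf=\int_0^\tau K_n(t)e^{t\mathcal L}f\,dt$. Then $\|\mathcal A_nf-f\|_\infty\le2^{-n}\|f\|_*$.*

*Proof.* By (6), $\|q_v\|_*\le B:=4e^{3L}$. Since $|A|e^{-h|A|}\le1/(eh)$, formula (7) gives

$$\|\mathcal Lf\|_{(z-h)}\le\frac{2B}{eh}\|f\|_{(z)},\qquad 0<h\le z\le1.$$

Applying this $n$ times with $h=1/n$, we obtain

$$\|\mathcal L^nf\|_\infty\le(2Bn/e)^n\|f\|_*\le(2B)^nn!\,\|f\|_*.$$

The semigroup is a contraction in the supremum norm. Hence, on $[0,\tau]$, the function $e^{t\mathcal L}f$ differs from its Taylor polynomial of degree $n-1$ by at most $(2B\tau)^n\|f\|_*=4^{-n}\|f\|_*$. By (2), integrating this polynomial against $K_n$ gives $f$. By (3), the remainder contributes at most $n4^{-n}\|f\|_*\le2^{-n}\|f\|_*$. ∎

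We use Bernstein's inequality for martingales (van de Geer, 1995, Lemma 2.1) in the following form. If $\phi$ is predictable, $|\phi|\le\phi_0$ and $\int\phi^2Q_j\,dt\le v$, then for $y>0$

$$\mathbb P\Big(\Big|\int\phi\,dM_j\Big|>\sqrt{2vy}+2\phi_0y\Big)\le2e^{-y}.\tag{8}$$

For $i=(u,-1)$ and a function $g$ on $\mathcal X$, define the predictable processes

$$Y_u(t)=\int K_n(t-s)H_u(s)\,dM_i(s),\qquad Y_u^g(t)=\int K_n(t-s)H_u(s)g(X(s))\,ds.$$

In each block the measure $H_u\,dM_i$ is supported on the first half and has total variation at most $1+\tau e^L\le2$. Thus the values of $Y_u$ in a block involve only that block, and $Y_u$ vanishes after $t_m$. By (3),

$$|Y_u|\le Cn^2,\qquad \int_{t_l}^{t_{l+1}}Y_u^2\,dt\le Cn^2,\qquad \int_{t_l}^{t_{l+1}}|Y_u|\,dt\le2n,\qquad |Y_u^g|\le n\|g\|_\infty.\tag{9}$$

The next lemma contains all the probability needed for the upper bounds. Its inequalities hold for all functions at once, so they can be applied to functions that depend on $\hat\beta$.

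**Lemma 4.2.** *Let $1\le n\le1/r$. There is an event $\Omega_n$, of probability at least $1-\varepsilon/(5d)$, on which the following holds. For all $j=(w,a)$, all $u\ne w$ with $i=(u,-1)$, and all functions $f,g$ on $\mathcal X$,*

$$\Big|\frac1T\int f\,dM_j\Big|+\Big|\frac1T\int H_uf\,dM_i\Big|\le Cr\|f\|_*,\tag{10}$$

$$\Big|\frac1T\int Y_uf\,dM_j\Big|\le Cnr\|f\|_*,\qquad \Big|\frac1T\int Y_u^gf\,dM_j\Big|\le Cnr\|f\|_*\|g\|_*,\tag{11}$$

$$\Big|\frac1T\int Y_uf\,dt-\frac1T\int H_uD_uf\,dN_i\Big|\le C(nr+2^{-n})\|f\|_*,\tag{12}$$

$$J_{j,u}\ge c.\tag{13}$$

*Proof.* By linearity it is enough to prove (10)–(12) for $f=\chi_A$ and $g=\chi_B$. For such a pair take

$$y=(10+|A|+|B|)\log(d/\varepsilon),$$

with $B=\emptyset$ when $g$ does not occur. Then $y/T=(10+|A|+|B|)r^2$, and $10+|A|+|B|\le10\|f\|_*\|g\|_*$. By (8), (9) and $n^2r^2\le nr$, each of the four integrals in (10) and (11) obeys its bound with probability at least $1-2e^{-y}$.

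For (12), put $\Phi(s)=\int_0^\tau K_n(t)f(X(s+t))\,dt$. By Fubini's theorem,

$$\int_{t_l}^{t_{l+1}}Y_uf\,dt=\int_{(t_l,\sigma_l]}\Phi(s)\,dN_i(s)-\int_{t_l}^{\sigma_l}\Phi(s)Q_i\,ds.$$

Let $\mathbb E_l$ denote expectation given the trajectory up to $t_l$. Under $\mathbb E_l$ we may replace $\Phi(s)$ by $\mathcal A_nf(X(s))$. In the first integral this is the strong Markov property at $\sigma_l$, and in the second it is the Markov property at $s$. At a jump of $N_i$ we have $X(s)=X(s-)^u$, and $Q_i\,ds$ is the compensator of $dN_i$. Therefore

$$\mathbb E_l\int_{t_l}^{t_{l+1}}Y_uf\,dt=\mathbb E_l\int_{(t_l,\sigma_l]}D_u(\mathcal A_nf)\,dN_i.$$

Consider the variables

$$V_l=\int_{t_l}^{t_{l+1}}Y_uf\,dt-\int_{(t_l,\sigma_l]}D_uf\,dN_i.$$

Each $V_l$ is determined by the trajectory up to $t_{l+1}$. The process $N_i$ jumps at most once in $(t_l,\sigma_l]$. Hence $|V_l|\le2n+2$, and Lemma 4.1 gives $|\mathbb E_lV_l|\le2^{1-n}\|f\|_*$. By Azuma's inequality,

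$$\Big|\sum_l(V_l-\mathbb E_lV_l)\Big|\le Cn\sqrt{my}$$

with probability at least $1-2e^{-y}$. This gives (12).

For (13), consider an interval of length $h=\tau/3$ and condition on the past. The probability that neither $u$ nor $w$ jumps in it is at least $e^{-2he^L}$. The probability that a prescribed one of them jumps exactly once, while the other stays still, is at least $p_0=he^{-L}e^{-2he^L}$. Both bounds follow by generating the jumps through thinning of Poisson processes of rate $e^L$.

Divide the first half of a block into three such intervals. Use the first to bring $w$ to state $a$, the second to bring $u$ to state $-1$, and the third for one upward jump of $u$. This shows that each block contributes $1$ to $TJ_{j,u}$ with conditional probability at least $p_0^3$. By Azuma's inequality, $TJ_{j,u}\ge mp_0^3/2$ except with probability $e^{-cT}$. For small $r_0$ this probability is at most $(\varepsilon/d)^{10}$.

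There are fewer than $2d^2$ pairs $(j,u)$, and $\sum_{A,B}(\varepsilon/d)^{|A|+|B|}=(1+\varepsilon/d)^{2d}<2$. The total failure probability is thus at most $42d^2(\varepsilon/d)^{10}\le\varepsilon/(5d)$. ∎

We have $\nabla\ell_j(\beta_j)=-T^{-1}\int Z_w\,dM_j$. Choose $A_1$ so that, by (10), all coordinates of this vector are at most $\lambda/4$ in modulus on $\Omega_n$. Write

$$\delta_j=\beta_j-\hat\beta_j,\qquad p_j=\|I_j\delta_j^\top Z_w\|_T,\qquad \mu_j=\max_{u\ne w}|\delta_j(u)|.$$

Note that $\|\delta_j\|_1\le2L$.

**Lemma 4.3.** *On $\Omega_n$, for every $j$,*

$$p_j^2\le Cr\|\delta_j\|_1,\qquad \|\delta_j\|_1\le C(p_j+k\mu_j).$$

*Proof.* Let $\delta'$ be the restriction of $\delta_j$ to the parents of $w$, and let $\delta''$ be its restriction to the remaining nodes. On the constraint set we have $e^{\theta^\top Z_w}\ge e^{-L}$. Taylor's formula and the optimality of $\hat\beta_j$ therefore give

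$$\tfrac12e^{-L}p_j^2\le\tfrac\lambda4\|\delta_j\|_1+\lambda\big(\|\delta'\|_1-\|\delta''\|_1\big).$$

This proves the first claim. It also shows that $\|\delta''\|_1\le\|\delta'\|_1+\|\delta_j\|_1/4$.

By (10) and (13), $c\le J_{j,u}\le e^L\|I_j\|_T^2+Cr$. So $\|I_j\|_T$ is bounded away from zero when $r_0$ is small. The triangle inequality for $\|\cdot\|_T$ now gives $|\delta_j(0)|\le Cp_j+\|\delta'\|_1+\|\delta''\|_1$. Consequently,

$$\|\delta_j\|_1\le Cp_j+4\|\delta'\|_1+\tfrac12\|\delta_j\|_1.$$

Since $\|\delta'\|_1\le k\mu_j$, the second claim follows. ∎

**Lemma 4.4.** *On $\Omega_n$, for every $j=(w,a)$ and $u\ne w$,*

$$\mu_j\le C\big(np_j+(nr+2^{-n})\|\delta_j\|_1\big),\tag{14}$$

$$|\tilde\beta_j^{(n)}(u)-\beta_j(u)|\le C\big(nr+2^{-n}\|\delta_j\|_1\big).\tag{15}$$

*Proof.* Let $i=(u,-1)$ and define

$$F=I_j\big(e^{\delta_j^\top Z_w}-1\big),\qquad g=Q_i-\hat Q_i,\qquad \eta=e^{2\delta_j(u)}-1.$$

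By (6), we have $\|F\|_*\le C\|\delta_j\|_1$, $\|g\|_*\le C$ and $\|e^{-\hat\beta_j^\top Z_w}\|_*\le C$. By Lemma 4.3,

$$\|F\|_T\le Cp_j\le C\sqrt r,\qquad \|g\|_T\le Cp_i\le C\sqrt r.$$

Whenever $x_u=-1$, the identity $D_uF(x)=\eta\,(I_j(x)+F(x))$ holds. Put

$$W=\frac1T\int Y_uF\,dt,\qquad \xi=\frac1T\int H_uF\,dN_i.$$

Then (12) reads

$$|W-\eta(J_{j,u}+\xi)|\le C(nr+2^{-n})\|\delta_j\|_1.\tag{16}$$

By (10), $|\xi|\le e^L\|F\|_T+Cr\le C\sqrt r$. Together with (13), this gives $J_{j,u}+\xi\ge c$ for small $r_0$. By (9) and the Cauchy–Schwarz inequality, $|W|\le Cnp_j$. Hence $|\eta|$ is bounded by the right-hand side of (14). Since $|\delta_j(u)|\le C|\eta|$, this proves (14).

Multiplying the bound on $|\eta|$ by $|\xi|\le C\sqrt r$ gives $|\eta\xi|\le C(nr+2^{-n}\|\delta_j\|_1)$. Thus (16) yields

$$|W-\eta J_{j,u}|\le C\big(nr+2^{-n}\|\delta_j\|_1\big).\tag{17}$$

It remains to compare $W$ with $U_{j,u}$. We have

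$$\hat Y_u=Y_u+Y_u^g,\qquad e^{-\hat\beta_j^\top Z_w}dN_j-I_j\,dt=e^{-\hat\beta_j^\top Z_w}dM_j+F\,dt.$$

It follows that

$$U_{j,u}-W=\frac1T\int(Y_u+Y_u^g)e^{-\hat\beta_j^\top Z_w}dM_j+\frac1T\int Y_u^gF\,dt.$$

The first term is at most $Cnr$ in modulus, by (11). By Young's convolution inequality and (3), the second is at most $n\|g\|_T\|F\|_T\le Cnr$.

Combining this with (13) and (17), we get

$$|U_{j,u}/J_{j,u}-\eta|\le C\big(nr+2^{-n}\|\delta_j\|_1\big).$$

The map $z\mapsto\frac12\log\max(1+z,e^{-4L})$ is Lipschitz and sends $\eta$ to $\delta_j(u)$. In view of (4), this proves (15). ∎

*Proof of Theorem 3.1.* By Lemma 4.3 and (14), there is $C_3\ge1$ such that on $\Omega_n$

$$\|\delta_j\|_1\le C_3k\big(np_j+(nr+2^{-n})\|\delta_j\|_1\big).\tag{18}$$

Let $n_1=\lceil\log_2(4C_3k)\rceil$, so that $n_1\le Ck$. Note that $\bar n\le\min(4d,1/r)$. We work on the intersection of $\Omega_1,\dots,\Omega_{\bar n}$ and, if $n_1\le1/r$, of $\Omega_{n_1}$. This event has probability at least $1-\varepsilon$.

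If $C_3kn_1r>1/4$, then $\|\delta_j\|_1\le2L\le Ck^2r$. Otherwise $n_1\le1/r$, and (18) with $n=n_1$ gives

$$\|\delta_j\|_1\le2C_3kn_1p_j\le Ck^2\sqrt{r\|\delta_j\|_1}.$$

In both cases $\|\delta_j\|_1\le C\min(1,k^4r)=Cr\min(k^4,1/r)$.

Put $n_*=\max\{1,\lceil\log_2\min(k^4,1/r)\rceil\}\le\bar n$. By (15), for a suitable $A_2$,

$$\|\tilde\beta^{(n)}-\beta\|_\infty\le A_2nr\qquad\text{for all } n_*\le n\le\bar n.$$

Hence $n_*$ satisfies the condition of Step 3, and $\hat n\le n_*$. It follows that

$$\|\tilde\beta-\beta\|_\infty\le\|\tilde\beta^{(\hat n)}-\tilde\beta^{(n_*)}\|_\infty+\|\tilde\beta^{(n_*)}-\beta\|_\infty\le3A_2n_*r.$$

Finally, $n_*\le C\log(1+\min(k,1/r))$. ∎

*Proof of Corollary 3.2.* Each $\beta_j$ has at most $L/b$ nonzero coefficients. So each node has at most $\min(k,2L/b)$ parents. For large $C_2$, Theorem 3.1 applies and bounds the error by $Cr\log(1+\min(k,1/b))<b/2$. On this event $\hat S=S$. ∎

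## 4.2 The lower bounds

In this subsection all constants are absolute. Until the proof of Theorem 3.3, all processes are stationary and indexed by $t\in\mathbb R$.

The plan is to combine noisy delayed copies of $X_o$. To reach accuracy $1/n^2$ we need delays with tails $e^{-s},\dots,e^{-ns}$, although no node may jump faster than a constant rate. We obtain these tails as signed combinations of small networks, with total weight at most $C^n$.

We use two kinds of nodes. A *free node of speed* $l\in\{1,2,3\}$ has no parents and flips with intensity $l/2$. Its covariance function is $E_l(s)=e^{-l|s|}$. We use the notation $E_l$ for all $l\ge1$.

A *copying node* $v$, with source $u$ and fidelity $\gamma$, flips with intensity

$$q_v(x)=\tfrac12\rho(x)(1-\gamma x_vx_u).\tag{19}$$

Here $\rho$ is a product of at most two factors of the form $1+\alpha x_{u'}$ or $1+\alpha$. The nodes $u,u'$ are constructed before $v$, and $|\alpha|,|\gamma|<1/3$. The intensity (19) has the form (1), because

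$$\log(1+\alpha z)=\tfrac12\log(1-\alpha^2)+z\operatorname{artanh}\alpha,\qquad z=\pm1.\tag{20}$$

Equivalently, $X_v$ is redrawn at rate $\rho$, with mean $\gamma X_u$. Given the paths of the earlier nodes, the mean of $X_v(t)$ is therefore

$$\gamma\int_0^\infty X_u(t-s)\,\rho(X(t-s))\exp\Big(-\int_{t-s}^t\rho(X(t'))\,dt'\Big)ds.\tag{21}$$

A *clock* is a network with two terminals $v,v'$ and a list of parameters. Clocks are defined recursively.

- A free node is a clock with $v=v'$ and no parameters.
- Take two independent clocks with terminals $(v_1,v_1')$ and $(v_2,v_2')$. Add a node $v$ that copies $v_2$ with fidelity $\gamma$ and $\rho=1+\alpha x_{v_1}$. Add a node $v'$ that copies $v_2'$ with fidelity $\gamma'$ and $\rho=1+\alpha'x_{v_1'}$. The result is a clock with terminals $v,v'$ and four further parameters $\alpha,\gamma,\alpha',\gamma'$.

The *correlation* of a clock is the function $R(s)=\mathbb E\,X_v(0)X_{v'}(s)$, $s\in\mathbb R$.

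Let $o$ be a free node of speed $1$. A *probe* has an output node that copies $o$ with the fixed fidelity $1/4$. Its rate $\rho$ is one of

$$1,\qquad 1+\alpha,\qquad (1+\alpha x_v)(1+\alpha'x_{v'}).$$

In the last case $v,v'$ are the terminals of a clock that belongs to the probe and is independent of $X_o$. The parameters of the probe are those of $\rho$ and those of the clock. The *tail* of the probe is

$$G(s)=\mathbb E\exp\Big(-\int_0^s\rho(X(t))\,dt\Big),\qquad s\ge0.$$

By induction, a clock or a probe with $p$ parameters has at most $p+1$ nodes, not counting $o$.

For a function $g$ of parameters $\vartheta_1,\dots,\vartheta_p$, write

$$\langle g\rangle=\frac{\partial^pg}{\partial\vartheta_1\cdots\partial\vartheta_p}(0),$$

with $\langle g\rangle=g$ if $p=0$. Let $\mathbb D^p=\{\vartheta\in\mathbb C^p:\max_l|\vartheta_l|<1/3\}$.

**Lemma 4.5.** *For each $s$, the correlation of a clock and the tail of a probe extend to holomorphic functions of their $p$ parameters on $\mathbb D^p$. The extensions satisfy $|R(s)|\le1$ and $|G(s)|\le e^{-2s/9}$.*

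*Proof.* Define the generator $\mathcal L$ of a clock for complex parameters by (7). For each node, $2q_v$ is a real constant not smaller than $1$, plus a function whose $\|\cdot\|_{(0)}$-norm is at most $\frac13+\frac13+\frac19=\frac79$. Likewise, the output rate of a probe satisfies $\|\rho-1\|_{(0)}\le\frac79$. Hence, for small $h>0$ and all $A$,

$$\|(1+h\mathcal L)\chi_A\|_{(0)}\le1,\qquad \|(1+h(\mathcal L-\rho))\chi_A\|_{(0)}\le1-\tfrac29h.$$

Take powers and let $h\to0$. In the corresponding operator norm we obtain $\|e^{t\mathcal L}\|\le1$ and $\|e^{s(\mathcal L-\rho)}\|\le e^{-2s/9}$.

For $s\ge0$ and a fixed configuration $x^*$, consider

$$\big[e^{t\mathcal L}(x_v\,e^{s\mathcal L}x_{v'})\big](x^*)\qquad\text{and}\qquad\big[e^{t\mathcal L}e^{s(\mathcal L-\rho)}1\big](x^*).$$

These functions are holomorphic in the parameters and obey the asserted bounds on $\mathbb D^p$. For real parameters the chain is irreducible, so as $t\to\infty$ they tend to $R(s)$ and, by the Feynman–Kac formula, to $G(s)$. Montel's theorem provides the extensions. For $s<0$, exchange $v$ and $v'$. ∎

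**Lemma 4.6.** *For every $l\ge1$ there are finitely many probes, each with at most $4l$ parameters, and real weights $a_\iota$, such that the tails $G_\iota$ of these probes satisfy*

$$e^{-ls}=\sum_\iota a_\iota\langle G_\iota(s)\rangle\quad(s\ge0),\qquad \sum_\iota|a_\iota|\le C^l.$$

*Proof.* By Lemma 4.5 and Cauchy's estimates, derivatives in the parameters near zero are bounded uniformly in $s$. This justifies differentiation under the integrals below.

*Composition of clocks.* Let $\mathcal Kf(t)=\int_0^\infty e^{-s}f(t-s)\,ds$. For the new terminal $v$ of a composed clock, the conditional mean (21) equals $\gamma z(t)$, where $z$ is the bounded solution of

$$\dot z=-(1+\alpha X_{v_1})(z-X_{v_2}).$$

Its mixed derivative in $\alpha$ and $\gamma$ at zero is therefore

$$\mathcal K\big[X_{v_1}\cdot(1-\mathcal K)X_{v_2}\big].$$

The same formula holds for $v'$. The nodes $v$ and $v'$ are conditionally independent given the two smaller clocks.

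Let $\mathcal R$ denote convolution on $\mathbb R$ with $\frac12e^{-|s|}$. Applying $\mathcal K$ to both members of a stationary pair transforms their correlation by $\mathcal R$. Applying $1-\mathcal K$ to both transforms it by $1-\mathcal R$. These two facts correspond to the squared moduli $1/(1+\omega^2)$ and $\omega^2/(1+\omega^2)$ of the transfer functions. Moreover, multiplying independent pairs multiplies their correlations. Hence

$$\langle R\rangle=\langle R_1\rangle\star\langle R_2\rangle,\qquad\text{where } f\star g=\mathcal R\big[f\cdot(1-\mathcal R)g\big].\tag{22}$$

*Fast exponentials from clocks.* Direct integration gives $\mathcal RE_l=(lE_1-E_l)/(l^2-1)$ for $l\ge2$. For integers $i,j\ge2$ it follows that

$$E_i\star E_j=\frac{j^2\,\mathcal RE_{i+j}-j\,\mathcal RE_{i+1}}{j^2-1}.$$

With $l=i+j$, this can be rewritten as

$$E_l=lE_1-(l^2-1)\Big[(1-j^{-2})\,E_i\star E_j+\frac{(i+1)E_1-E_{i+1}}{j\,i\,(i+2)}\Big].\tag{23}$$

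The functions $E_1,E_2,E_3$ are correlations of free nodes. For $l\ge4$, use (23) with $i=\lfloor l/2\rfloor$ and $j=\lceil l/2\rceil$. By (22) and induction, $E_l$ is a linear combination of functions $\langle R\rangle$ for clocks with at most $4(l-1)$ parameters.

Let $w_l$ be the sum of the moduli of the weights in this combination, and let $W_h=\max_{l\le2^h+1}w_l$. Then $W_1=1$. If $l\le2^{h+1}+1$, the indices $i$, $j$ and $i+1$ are at most $2^h+1$, and (23) gives $w_l\le2l^2W_h^2$. Hence $W_{h+1}\le2^{2h+5}W_h^2$. Since $\sum_h(2h+5)2^{-h-1}<\infty$, the sequence $2^{-h}\log W_h$ is bounded. Thus $w_l\le C^l$.

*From clocks to probes.* Consider a probe with a clock of correlation $R$. The mixed derivative of its tail in the two parameters of $\rho$, at zero, is

$$\Psi R(s)=e^{-s}\Big(\int_0^s\!\!\int_0^sR(t'-t)\,dt\,dt'-sR(0)\Big).$$

Therefore $\langle G\rangle=\Psi\langle R\rangle$. Evaluating the double integral for $R=E_l$ gives

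$$e^{-(l+1)s}=\frac{l^2}2\,\Psi E_l(s)+e^{-s}+\Big(\frac{l^2}2-l\Big)se^{-s},\qquad l\ge1.$$

The probes with $\rho=1$ and $\rho=1+\alpha$ have $\langle G\rangle=e^{-s}$ and $\langle G\rangle=-se^{-s}$, respectively. This proves the lemma. ∎

Next we replace derivatives at zero by values at admissible parameters.

**Lemma 4.7.** *Let $p\ge0$ and $q\ge1$. There are real weights $a_\iota$ and points $\vartheta_\iota\in\mathbb R^p$ such that $\sum_\iota|a_\iota|\le18^p(4e)^q$ and*

$$\Big|\langle g\rangle-\sum_\iota a_\iota g(\vartheta_\iota)\Big|\le3^p2^{-q}\sup_{\mathbb D^p}|g|$$

*for every bounded holomorphic $g$ on $\mathbb D^p$. Each point has the form $z\sigma$, with $z\in[1/18,1/9]$ and $\sigma\in\{-1,1\}^p$.*

*Proof.* The case $p=0$ is trivial. Otherwise put

$$\varphi(z)=(2z)^{-p}\sum_{\sigma\in\{-1,1\}^p}\sigma_1\cdots\sigma_p\,g(z\sigma).$$

Only the monomials that are odd in every variable survive in the sum. So $\varphi$ is holomorphic for $|z|<1/3$, and $\varphi(0)=\langle g\rangle$. The maximum principle gives $|\varphi|\le3^p\sup|g|$.

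Interpolate $\varphi$ at the points $z_l=(q+l)/(18q)$, $l=1,\dots,q$. Apply Hermite's remainder formula on circles whose radius tends to $1/3$. The error at zero is at most

$$\sup|\varphi|\prod_{l=1}^q\frac{z_l}{1/3-z_l}\le2^{-q}\sup|\varphi|.$$

The moduli of the Lagrange weights at zero add up to at most

$$\sum_{l=1}^q\frac{(2q)^{q-1}}{(l-1)!\,(q-l)!}=\frac{(4q)^{q-1}}{(q-1)!}\le(4e)^q.$$

Each $\varphi(z_l)$ is a combination of values $g(z_l\sigma)$ with total weight at most $18^p$. ∎

*Proof of Proposition 3.4.* Put

$$g(s)=n^{-2}e^{-s}\kappa_n(1-e^{-s}),\qquad s\ge0.$$

By (2) and the substitution $z=1-e^{-s}$, we have $g(0)=1$ and $\|g\|_{L^2}\le1/n$. The moduli of the coefficients of $P_l(2z-1)$ add up to $\sum_i\binom li\binom{l+i}i\le8^l$. Hence $g$ is a combination of $e^{-s},\dots,e^{-ns}$ with total weight at most $8^n$.

Apply Lemma 4.6. Then apply Lemmas 4.5 and 4.7, taking for $q$ a sufficiently large absolute multiple of $n$. We obtain probes with fixed real parameters and at most $4n+1$ nodes each, together with weights $a_\iota$. For these, $G=\sum_\iota a_\iota G_\iota$ satisfies

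$$|G(s)-g(s)|\le2^{-n}e^{-2s/9},\qquad \bar a:=\sum_\iota|a_\iota|\le C^n.$$

In particular $|G(0)-1|\le1/(2n)$ and $\|G\|_{L^2}\le7/(4n)$. Since $G(0)=\sum_\iota a_\iota$, we also have $\bar a\ge1/2$.

Let $y_\iota$ be the output of probe $\iota$. Its clock is stationary and independent of $X_o$, so (21) gives

$$\Xi:=\sum_\iota4a_\iota\,\mathbb E\big[X_{y_\iota}(0)\mid X_o\big]=-\int_0^\infty X_o(-s)G'(s)\,ds.$$

Let $\hat G(\omega)=\int_0^\infty e^{-\mathrm i\omega s}G(s)\,ds$. Integration by parts shows that $G(0)X_o(0)-\Xi$ is a linear filter of $X_o$ with transfer function $\mathrm i\omega\hat G(\omega)$. The spectral density of $X_o$ is $1/(\pi(1+\omega^2))$. By Plancherel's theorem,

$$\mathbb E\big(G(0)X_o(0)-\Xi\big)^2=\int_{\mathbb R}\frac{\omega^2|\hat G(\omega)|^2}{\pi(1+\omega^2)}\,d\omega\le2\|G\|_{L^2}^2.$$

Since $\frac12+\frac74\sqrt2<3$, we conclude that $\mathbb E(X_o(0)-\Xi)^2\le9/n^2$.

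Now draw $N=\lceil16\bar a^2n^2\rceil$ probe types independently, choosing $\iota$ with probability $|a_\iota|/\bar a$. For each draw, attach to $o$ a fresh probe of that type. Give its output the coefficient $c_v=4\bar a\operatorname{sgn}(a_\iota)/N$, which lies in $[-1,1]$. Give all other nodes the coefficient $0$.

Conditionally on the path $X_o$, the sum $\sum_vc_vX_v(0)$ is an average of $N$ independent variables with mean $\Xi$ and modulus $4\bar a$. Averaged over the draws, the left-hand side of (5) is therefore at most $9/n^2+16\bar a^2/N\le10/n^2$. So some outcome of the draws satisfies (5).

This network is acyclic and has at most $1+N(4n+1)\le C_*^n$ nodes. By (19), its intensities lie in $[e^{-2},e^2]$. All parameters of a given probe have the same modulus $z\ge1/18$. By (20), the modulus of each nonzero coefficient is $\operatorname{artanh}z$, $\operatorname{artanh}\frac14$, or $2\operatorname{artanh}z$. The last value can occur when the two terminals of a clock coincide. Hence $\beta_{\min}\ge1/18$. ∎

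*Proof of Theorem 3.3.* (a) Let $h=\min(k,d/2,1/(3b))\ge1$. If $h\ge C_*$, take the network of Proposition 3.4 with $n=\lfloor\log h/\log C_*\rfloor$. Otherwise take the single node $o$ and $n=1$. Call the chosen network the *core*. In both cases it has at most $h$ nodes and satisfies (5). Since $3h\ge\min(k,1/b)$,

$$n\ge c\log\big(1+\min(k,1/b)\big).\tag{24}$$

Call the remaining $d'\ge d/2$ nodes *targets*. With sums taken over the core nodes other than $o$, put

$$\psi_0(x)=b\sum_v(2+c_v)x_v,\qquad \psi_1(x)=bx_o+2b\sum_vx_v.$$

Under $\mathbb P_0$, every target flips with intensity $e^{\psi_0}$. For a target $w$, the law $\mathbb P_w$ differs only in that $w$ flips with intensity $e^{\psi_1}$. In all these models the core starts from its stationary law and the targets start in state $1$.

The nonzero coefficients of $\psi_0$ and $\psi_1$ lie in $[b,3b]$, and in each case their sum is at most $3bh\le1$. Every node has at most $h\le k$ parents. So all the models belong to $\mathcal B(d,k,L)$ and satisfy $\beta_{\min}\ge b$. Their graphs are distinct, because the edge $o\to w$ is present only under $\mathbb P_w$.

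The core is not affected by the targets, so it remains stationary. The likelihood formula for jump processes and (5) give

$$\mathrm{KL}(\mathbb P_w\|\mathbb P_0)=T\,\mathbb E_\pi\big[e^{\psi_0}-e^{\psi_1}-e^{\psi_1}(\psi_0-\psi_1)\big]\le\frac{eT}2\,\mathbb E_\pi(\psi_1-\psi_0)^2\le\frac{5eTb^2}{n^2}.$$

Let $B_w$ be the event that the procedure returns the graph of $\mathbb P_w$. These events are disjoint, and their total $\mathbb P_0$-probability is at most $\varepsilon$. Hence $\mathbb P_0(B_w)\le\varepsilon/d'$ for some $w$, whereas $\mathbb P_w(B_w)\ge3/4$. Since $d'/\varepsilon\ge4$, the data processing inequality gives

$$\mathrm{KL}(\mathbb P_w\|\mathbb P_0)\ge\tfrac34\log(d'/\varepsilon)-\log2\ge\tfrac14\log(d'/\varepsilon)\ge\tfrac18\log(d/\varepsilon).$$

Comparing the two bounds and using (24) proves (a).

(b) Let $\Lambda=\log(1+\min(k,1/r))$ and $b=2c_2r\Lambda$, where $c_2\le1/36$. Since $\Lambda\le r^{-1/2}$, we have $b\le\sqrt r/18$. Therefore

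$$\log\big(1+\min(k,1/b)\big)\ge\log\big(1+\min(k,r^{-1/2})\big)\ge\Lambda/2.$$

Suppose that the claim fails for $\check\beta$. Then thresholding $\check\beta$ at $b/2$ is a procedure as in (a), and so

$$T\ge\frac{c_1\Lambda^2\log(d/\varepsilon)}{4b^2}=\frac{c_1}{16c_2^2}\,T.$$

This is impossible if $c_2<\sqrt{c_1}/4$. ∎

# 5 Extension of the results

Theorem 3.1 and Corollary 3.2 also hold when node $w$ takes values in $\mathbb Z_{m_w}$, with $2\le m_w\le\bar m$. The constants then depend on $L$ and $\bar m$. In this setting a transition type is a triple $j=(w,a,a')$ with $a\ne a'$. The vector $Z_w$ consists of $1$ and the indicators $\mathbb I(x_u=z)$ for $u\ne w$, $z\ne0$. We again assume $\|\beta_j\|_1\le L$. Three changes are needed in Sections 2.2 and 4.1.

First, use the characters $\chi=\prod_{v\in A}\chi_v$ of the product group, where $A$ is the set of nontrivial factors. Every indicator has $\|\cdot\|_*$-norm at most $e$, and (7) becomes

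$$\mathcal L\chi=\sum_{v\in A}\sum_{a\ne a'}\big(\chi_v(a'-a)-1\big)Q_{(v,a,a')}\,\chi.$$

So Lemma 4.1 holds with $B=\bar m^2e^{1+eL}$ and $\tau=1/(8B)$.

Second, in Lemma 4.2 treat real and imaginary parts separately, and multiply $y$ by a constant depending on $\bar m$. In the proof of (13), the total intensity of a node is now at most $\bar me^L$. Every state can still be reached in one jump.

Third, to correct the coefficient of $\mathbb I(x_u=z)$, use the transition $i=(u,0,z)$ and omit the factor $\frac12$ in (4). The increment of $F$ along this transition is $(e^{\delta_j(u,z)}-1)(I_j+F)$, which is the identity used in Lemma 4.4. In Lemma 4.3 the parents now account for at most $\bar mk$ coordinates.

# 6 Conclusions and discussion

We have determined the minimax entrywise error and the minimax recovery time for log-linear CTBNs whose intensities lie in a fixed range. The number of nodes enters through $\log d$, the signal through $b^{-2}$, and the number of parents through $\log^2k$. The last factor is needed even for acyclic graphs. It comes from the same extremal polynomial $\kappa_n$ in both directions: $\kappa_n$ is the kernel of the estimator, and it also describes the delay of the imitating network.

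The estimator needs a known bound $L$. We have not optimized the dependence of the constants on $L$, and we have not studied the method numerically. The upper bounds concern the corrected estimator, and we do not claim that the LASSO alone attains them. It also remains open which power of $\log k$ is correct when the log-intensities contain interactions between parents.
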